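# The worst-case estimation error of MCMC under a given drift condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fix a target distribution, an integrand $f$, and drift and minorization conditions. We ask how large the mean square error of the MCMC estimator can be among all kernels that preserve the target and satisfy these conditions. For a stationary start we determine this worst case up to absolute constants, for every run length, every integrable $f$, and geometric or subgeometric drift. The upper bound holds without further assumptions. The matching lower bound holds when the target has no atoms and the drift parameters leave a fixed margin. As a consequence we obtain a necessary and sufficient condition on $f$ for a drift condition to guarantee the central limit theorem. It contains the classical conditions $f^2\le V$ and $f\in L^2\log L$ and goes beyond both. For a Gaussian target and a quadratic drift function, the exact moment condition is $f\in L^2\log\log L$.

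## 1. Introduction

Consider a probability distribution $\pi$ on a Polish space $\mathcal X$ and a function $f\in L^1(\pi)$. An MCMC algorithm approximates $\theta:=\pi(f)$ by
$$
\hat\theta_n:=\frac1n\sum_{i=0}^{n-1}f(X_i),
$$
where $(X_i)$ is a Markov chain whose kernel $P$ preserves $\pi$. Write $\bar f:=f-\theta$.

Łatuszyński, Miasojedow and Niemiro [18] gave explicit bounds on the mean square error (MSE) of $\hat\theta_n$ under a small set condition and a drift condition with function $V$. They identify the estimate of the asymptotic variance $\sigma_{\rm as}^2(P,f)$ as the weak point of the method, and show that it improves when the number $\pi(V)$ is known. They also conjecture that any bound derived from drift conditions will be sharp in some examples and loose in others.

This suggests a question. In MCMC the target and the integrand are given, and the drift condition describes the sampler. Suppose that we know everything about $\pi$, $V$ and $f$, and know nothing about $P$ beyond invariance, drift and minorization. *What is then the best possible bound on the error?*

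Let $\mathcal P$ be the class of kernels consistent with this information. We define a norm $N_n$, which does not involve the kernel, and prove that
$$
\frac1{800}\,\frac{N_n(\bar f)}{\sqrt n}\ \le\ \sup_{P\in\mathcal P}\sqrt{\mathbb E_\pi(\hat\theta_n-\theta)^2}\ \le\ 3\,\frac{N_n(\bar f)}{\sqrt n}
\tag{1.1}
$$
for all $n$ and $f$, under Assumption 4.1 below. The dependence on the run length, the integrand, the target and all drift and minorization parameters is therefore of the correct order simultaneously. For the asymptotic variance the upper constant is $1$, which is optimal.

The result also identifies the integrands for which a drift condition guarantees the central limit theorem (CLT). Let $Q_j$ be the decreasing rearrangement, under $\pi$, of $|\bar f|$ restricted to the shell $\{2^j\le V<2^{j+1}\}$. For geometric drift the necessary and sufficient condition is
$$
\int_0^1\Big(\sum_{j\ge0}Q_j(u)\Big)^2du<\infty .
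\tag{1.2}
$$
Replacing the square of the sum by the sum of the squares would give $\operatorname{Var}_\pi f$. The cross terms appear because a nonreversible chain can pass through the worst points of many shells in a single tour.

Section 2 fixes notation. The upper bound is proved in Section 3, and its sharpness is the subject of Section 4. Sections 5 and 6 treat geometric and polynomial drift, and Section 7 gives examples. The remaining proofs are in Sections 8 and 9.

### 1.1. Related results

One line of work controls $f$ by an *envelope*. The CLT holds if $f^2\le V$ under geometric drift [19, Theorem 17.0.1], and if $|f|\le V^{\alpha-1/2}$ under polynomial drift of exponent $\alpha>1/2$ [16]. General subgeometric drift is treated in [9], and a weaker Lyapunov criterion for countable chains is given in [12]. The explicit bounds of [18] are of envelope type. They see $f$ only through a weighted supremum norm.

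A second line uses *moments* of $f$ and a mixing rate. Here the sharpest results are Rio's covariance inequality [21] and the CLT of Doukhan, Massart and Rio [10]. For geometrically ergodic chains they give the condition $f\in L^2\log L$; see [17]. A second moment suffices under uniform ergodicity [8], but not under geometric ergodicity [3, 14]. The closest precedent for our question is Bradley's theorem [4] that the condition of [10] is essentially sharp for a prescribed marginal law and mixing rate. A drift condition carries more information than a mixing rate, since it says where the chain can linger. We determine what this information is worth.

Reversible geometrically ergodic chains satisfy the CLT for all $f\in L^2$ [22], and explicit error bounds under a spectral gap are given in [15, 23]. We assume neither reversibility nor a spectral gap.

For a *single known kernel*, the CLT has been characterized through regeneration [1, 13] and through the Poisson equation [7]. Additional drift inequalities that exclude the CLT are given in [5]. These results use more about $P$ than membership in $\mathcal P$. We are not aware of an earlier result of the form (1.1) or (1.2).

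Several of our tools are classical. The stopping argument in Section 3 is that of Garsia's lemma on increasing processes [11]. The form of $N_n$ and the rearrangement technique come from real interpolation [2]. The identity in Lemma 8.2 reflects the fact that the Hardy operator minus the identity is an $L^2$ isometry [6]. Chains that choose a route at each regeneration appear in [14], and our finite-sample lower bound is a Cramér–Rao argument.

## 2. Regeneration construction and notation

We write $\pi(g;B):=\int_Bg\,d\pi$. Throughout, $\varphi:[1,\infty)\to(0,\infty)$ is nondecreasing and $\varphi(v)/v$ is nonincreasing.

**Assumption 2.1 (Small set).** For a Borel set $J$ with $\pi(J)>0$, a number $\beta\in(0,1]$ and some probability measure $\nu$, we have $P(x,\cdot)\ge\beta\nu$ for all $x\in J$.

**Assumption 2.2 (Drift).** For a Borel function $V:\mathcal X\to[1,\infty)$ and a number $K\ge1$,
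$$
PV\le V-\varphi(V)\ \text{ on }J^c,\qquad PV\le K\ \text{ on }J .
$$

The conditions of [18] correspond to $\varphi(v)=(1-\lambda)v^\alpha$. Let $\mathcal P=\mathcal P(\pi,V,\varphi,J,K,\beta)$ be the class of all $\pi$-invariant kernels satisfying both assumptions. The measure $\nu$ may depend on the kernel. Every $P\in\mathcal P$ is Harris recurrent. If $\mathcal P$ is nonempty, then $\pi(\varphi(V))<\infty$ [19, Theorem 14.3.7].

We use the split chain of [20], with the conventions of [18]. Given $X_i$, the variable $\Gamma_i\in\{0,1\}$ equals $1$ with probability $\beta\mathbb I_J(X_i)$. If it does, then $X_{i+1}\sim\nu$ independently of the past, and $i+1$ is a regeneration time. Otherwise $X_{i+1}$ is drawn from the residual kernel. The process $(X_i)$ is Markov with kernel $P$ in the filtration $\mathcal F_i:=\sigma(X_0,\Gamma_0,\dots,\Gamma_{i-1},X_i)$. The regeneration times $T=T_1<T_2<\cdots$ are stopping times of this filtration.

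Put $\Xi(g):=\sum_{i<T}g(X_i)$. Kac's formula states that
$$
\mathbb E_\nu\Xi(g)=m\,\pi(g),\qquad m:=\mathbb E_\nu T=\frac1{\beta\pi(J)} .
\tag{2.1}
$$
Define $\sigma^2_{\rm as}(P,f):=\mathbb E_\nu\Xi(\bar f)^2/m\in[0,\infty]$. By [13] (see also [1]), $\sqrt n(\hat\theta_n-\theta)$ converges to a normal law, possibly degenerate, if and only if $\sigma^2_{\rm as}(P,f)<\infty$. In that case $\sigma^2_{\rm as}(P,f)$ is the limiting variance.

Let $Q_g(u):=\inf\{y\ge0:\pi(|g|>y)\le u\}$ be the decreasing rearrangement of $|g|$. We use two standard facts [2]. The first is
$$
\sup\{\pi(|g|w):0\le w\le1,\ \pi(w)\le s\}=\int_0^sQ_g(u)\,du .
\tag{2.2}
$$
The second is Hardy's inequality $\int_0^\infty\big(t^{-1}\int_0^tG\big)^2dt\le4\int_0^\infty G^2\,dt$.

Finally, for $j\ge0$ set
$$
A_j:=\{2^j\le V<2^{j+1}\},\qquad \tau_j:=\frac{2^j}{\varphi(2^j)},\qquad Q_j:=Q_{\bar f\,\mathbb I_{A_j}} .
$$

## 3. A general inequality for the MSE

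For $n\in\{1,2,\dots,\infty\}$ put
$$
b_n:=\min(n,1/\beta),\qquad c_n(v):=v+b_n\min(v,K).
$$

**Definition 3.1.** A Borel function $w:\mathcal X\to[0,1]$ is *$(t,n)$-thin* if
$$
\pi(w)\le tn,\qquad \pi(w;J)\le tb_n,\qquad \pi\big(w\varphi(V);J^c\cap\{V\le v\}\big)\le tc_n(v)\quad\text{for all }v\ge1 .
\tag{3.1}
$$
The first condition is omitted when $n=\infty$. For $g\in L^1(\pi)$ let
$$
\kappa_n(g,t):=\sup\{\pi(|g|w):w\text{ is }(t,n)\text{-thin}\},\qquad
N_n(g)^2:=\int_0^\infty\Big(\frac{\kappa_n(g,t)}t\Big)^2dt .
$$

The conditions (3.1) describe the part of $\pi$ that can be occupied by tours which occur at rate $t$ per step and are followed for at most $n$ steps. Thus $\kappa_n(g,t)/t$ bounds the average amount of $|g|$ collected by such a tour.

Since the constraints are linear, $\kappa_n(g,\cdot)$ is nondecreasing and concave, and $\kappa_n(g,t)/t$ is nonincreasing. The functional $N_n$ is a norm, possibly infinite, and it is nondecreasing in $n$.

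**Theorem 3.2.** *For every $P\in\mathcal P$, $f\in L^1(\pi)$ and finite $n\ge1$,*
$$
\text{(i)}\quad \sigma_{\rm as}^2(P,f)\le\frac{\mathbb E_\nu\Xi(|\bar f|)^2}{m}\le N_\infty(\bar f)^2,
$$
$$
\text{(ii)}\quad \mathbb E_\pi(\hat\theta_n-\theta)^2\le\Big(2+\frac4{\pi(J)}\Big)\frac{N_n(\bar f)^2}{n}.
$$

**Remark 3.3.** The constant $1$ in (i) cannot be reduced. Take $J=\mathcal X$, $V\equiv1$, $P(x,\cdot)=(1-\beta)\delta_x+\beta\pi$ and $|\bar f|\equiv1$. Then $\sigma^2_{\rm as}=(2-\beta)/\beta$ and $N_\infty(\bar f)^2=2/\beta$. Now let $\beta\to0$.

The norm also controls the remainder in a bound with the exact leading term, as in [18, Theorem 3.1]. Following that paper, let $C_0:=\mathbb E_\pi T-\frac12$, and for an initial law $\xi$ let $C_1^2:=\mathbb E_\xi\Xi(|\bar f|)^2$.

**Corollary 3.4.** *Let $P\in\mathcal P$ and suppose that $C_0$ and $N_\infty(\bar f)$ are finite. Put $\tilde n:=n+2C_0$ and $\kappa:=\kappa_\infty(\bar f,\cdot)$. Then*
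$$
\sqrt{\mathbb E_\nu(\hat\theta_n-\theta)^2}\le\frac{\sqrt{\tilde n}}n\big(\sigma_{\rm as}(P,f)+\varepsilon_n\big),\qquad
\varepsilon_n^2:=\int_0^{1/\tilde n}\frac{\kappa(t)^2}{t^2}dt+\frac1{\tilde n}\Big(\int_{1/\tilde n}^\infty\frac{\kappa(t)}{t^2}dt\Big)^2 .
$$
*Moreover, $\varepsilon_n\le N_\infty(\bar f)$ and $\varepsilon_n\to0$. For a general initial law $\xi$, the bound holds with $C_1/n$ added.*

The next bound needs only the separate distributions of $g$ and $V$. Put
$$
\Phi(v):=\frac1{\varphi(1)}+\int_1^v\frac{ds}{\varphi(s)},\qquad
\Psi_n(v):=\min\big\{n,\ b_n(1+\Phi(K))+\Phi(v)\big\}.
$$

**Proposition 3.5.** *For $1\le n\le\infty$,*
$$
N_n(g)^2\le8\int_0^1Q_g(u)^2\,\Psi_n\big(Q_V(u/2)\big)\,du .
$$

*Proof of Theorem 3.2.* Write $g:=|\bar f|$.

(i) Let $M:=\mathbb P_\nu/m$ and $Y:=\Xi(g)$. Fix $r\ge0$, and let $\rho$ be the first $i$ with $g(X_0)+\dots+g(X_i)>r$. Then
$$
\{Y>r\}=\{\rho<T\}\in\mathcal F_\rho,\qquad (Y-r)_+\le\sum_{\rho\le i<T}g(X_i).
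$$
By (2.1), the measure $B\mapsto m^{-1}\mathbb E_\nu\sum_{\rho\le i<T}\mathbb I_B(X_i)$ is at most $\pi$, so it has a density $w\le1$. The strong Markov property at $\rho$ and Lemma 8.1 show that $w$ is $(t,\infty)$-thin with $t=M(Y>r)$. Hence
$$
\int(Y-r)_+\,dM\le\kappa_\infty\big(g,M(Y>r)\big)\qquad(r\ge0).
\tag{3.2}
$$
Lemma 8.2 now gives (i).

(ii) We may assume $N_n(g)<\infty$. Cut $\{0,\dots,n-1\}$ into pieces at the regeneration times. Formally, put $I_0:=1$ and $I_s:=\Gamma_{s-1}$ for $s\ge1$. Let $T(s)$ be the first regeneration time greater than $s$, and set
$$
Y_s(h):=\sum_{s\le i<T(s)\wedge n}h(X_i),\qquad\text{so that}\qquad\sum_{i<n}h(X_i)=\sum_{s<n}I_sY_s(h).
$$

Repeat the argument of (i) on the space of pairs $(s,\omega)$, with $M:=n^{-1}\sum_{s<n}\delta_s\otimes(I_s\mathbb P_\pi)$ and $Y:=Y_s(g)$. By stationarity, the pieces have total occupation measure $\pi$ under $M$. The part of a piece from the crossing of level $r$ onwards has at most $n$ steps, so Lemma 8.1 applies with this $n$. We obtain (3.2) with $\kappa_n$, and therefore
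$$
W:=\frac1n\sum_{s<n}\mathbb E_\pi I_sY_s(g)^2\le N_n(g)^2 .
\tag{3.3}
$$

It remains to handle the correlations between pieces. Let $a_l:=\mathbb E_\nu\sum_{i<T\wedge l}\bar f(X_i)$. Put $\Delta_0:=Y_0(\bar f)$ and $\Delta_s:=I_s(Y_s(\bar f)-a_{n-s})$ for $1\le s<n$. Then
$$
n(\hat\theta_n-\theta)=\sum_{s<n}\Delta_s+\sum_{s=1}^{n-1}I_sa_{n-s}.
$$
On $\{I_s=1\}$ the earlier pieces end before time $s$, and the chain restarts from $\nu$. Hence the $\Delta_s$ are orthogonal. For distinct $s,s'\ge1$ we have $\mathbb E_\pi I_s=1/m$ and $\mathbb E_\pi I_sI_{s'}\le\beta/m$. Also
$$
\sum_{s<n}\mathbb E_\pi\Delta_s^2+\frac1m\sum_{l=1}^{n-1}a_l^2=\sum_{s<n}\mathbb E_\pi I_sY_s(\bar f)^2\le nW .
$$
Using $(x+y)^2\le2x^2+2y^2$, we get
$$
n^2\,\mathbb E_\pi(\hat\theta_n-\theta)^2\le2nW+\frac{2\beta}m\Big(\sum_{l=1}^{n-1}|a_l|\Big)^2 .
\tag{3.4}
$$

In the two-sided stationary split chain, a tour starts at each $s\in\mathbb Z$ with probability $1/m$. Therefore
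$$
nW=\frac1m\,\mathbb E_\nu\sum_{s\in\mathbb Z}\Big(\sum_{i<T}g(X_i)\,\mathbb I(0\le s+i<n)\Big)^2 .
$$
Fewer than $T+n$ of the inner sums are nonempty, and they add up to $n\Xi(g)$. By Cauchy–Schwarz, $\mathbb E_\nu[\Xi(g)^2/(1+T/n)]\le mW$.

Since $\mathbb E_\nu\Xi(\bar f)=0$, we have $|a_l|\le\mathbb E_\nu[\Xi(g);T>l]$. Another application of Cauchy–Schwarz gives
$$
a_l^2\le mW\,\mathbb E_\nu[1+T/n;\,T>l]\le mW\big(\mathbb P_\nu(T>l)+m/n\big).
$$
Thus $\sum_{l=1}^{n-1}a_l^2\le2m^2W$, and the last term of (3.4) is at most $4n\beta mW=4nW/\pi(J)$. Together with (3.3), this proves (ii). ∎

## 4. Sharpness and a criterion for the CLT

The class $\mathcal P$ can be empty, so a lower bound requires the parameters to be compatible with $\pi$. We ask that they be compatible with a fixed margin.

**Assumption 4.1 (Margin).** The measure $\pi$ has no atoms, $J=\{V\le d\}$ for some $d$, and
$$
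\varphi(d)\le\frac d2\le K,\qquad \pi(V\wedge d)\le\frac d{16},\qquad \pi(\varphi(V);J^c)\le\frac K{16}.
$$

There is no restriction on $\beta$. Suppose that
$$
\pi\text{ has no atoms},\qquad \pi(\varphi(V))<\infty,\qquad \varphi(v)\le v/2\ \text{ for large }v.
\tag{4.1}
$$
Then, by dominated convergence, Assumption 4.1 holds for all sufficiently large $d$ and all $K\ge d/2$.

**Theorem 4.2.** *Let Assumption 4.1 hold and let $f\in L^1(\pi)$.*

*(i) There is $P\in\mathcal P$ with $\sigma_{\rm as}(P,f)\ge N_\infty(\bar f)/800$.*

*(ii) For each finite $n$ there is $P\in\mathcal P$ with $\sqrt{\mathbb E_\pi(\hat\theta_n-\theta)^2}\ge N_n(\bar f)/(800\sqrt n)$.*

*Both statements include the case of an infinite norm.*

Assumption 4.1 implies $\pi(J)\ge15/16$, so Theorems 3.2 and 4.2 give (1.1). The constant $800$ has not been optimized.

**Remark 4.3.** This bears on the conjecture in [18, Section 6.1]. Under Assumption 4.1, no variance bound based only on $\pi$, $f$ and Assumptions 2.1 and 2.2 can improve on Theorem 3.2 by more than an absolute factor. If that theorem is far from the truth for a particular sampler, then so is every such bound.

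**Theorem 4.4.** *Let $f\in L^1(\pi)$ and consider the condition*
$$
\int_0^\infty\Big(\sum_{j\ge0}\tau_j\,Q_j(\tau_jt)\Big)^2dt<\infty .
\tag{4.2}
$$
*If it holds, then the CLT holds for every $P\in\mathcal P$, whatever $J$, $K$ and $\beta$ are. If it fails, then every class $\mathcal P$ satisfying Assumption 4.1 contains a kernel for which the CLT fails.*

*In particular, under (4.1), condition (4.2) is necessary and sufficient for the CLT to hold for all $\pi$-invariant kernels that satisfy Assumptions 2.1 and 2.2 with the given $V$ and $\varphi$.*

For weighted second moments the criterion becomes an integral test.

**Corollary 4.5.** *Let $\ell:[1,\infty)\to[1,\infty)$ be nondecreasing, and consider the condition*
$$
\pi\Big(\bar f^{\,2}\,\frac{V}{\varphi(V)}\,\ell(V)\Big)<\infty .
\tag{4.3}
$$

*(i) If $\int_1^\infty dv/(v\ell(v))<\infty$, then (4.3) implies the CLT for every $P\in\mathcal P$.*

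*(ii) If the integral diverges, Assumption 4.1 holds, and $\pi(A_j)>0$ for all large $j$, then the CLT fails for some $P\in\mathcal P$ and some $f$ satisfying (4.3).*

## 5. Geometrically ergodic chains

Let $\varphi(v)=(1-\lambda)v$ with $\lambda\in(0,1)$. Then $\tau_j=1/(1-\lambda)$, so (4.2) reduces to (1.2). Since $\Phi(v)=\log(ev)/(1-\lambda)$, Theorem 3.2 and Proposition 3.5 give the following bound.

**Theorem 5.1.** *For every $P\in\mathcal P$,*
$$
\sigma_{\rm as}^2(P,f)\le\frac8\beta\Big(1+\frac{\log(eK)}{1-\lambda}\Big)\operatorname{Var}_\pi f+\frac8{1-\lambda}\int_0^1Q_{\bar f}(u)^2\log\big(e\,Q_V(u/2)\big)\,du .
$$
*The stationary MSE is at most $6/(n\pi(J))$ times the right-hand side.*

**Corollary 5.2.** *Each of the following conditions implies the CLT, and a stationary MSE of order at most $1/n$, for every $P\in\mathcal P$.*

1. *$V$ is bounded and $\pi(f^2)<\infty$.*
2. *$\pi(f^2\log(e+|f|))<\infty$.*
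3. *$f^2/V$ is bounded.*
4. *$\pi(\exp(V^a))<\infty$ for some $a>0$, and $\pi(f^2\log\log(e^e+|f|))<\infty$.*
5. *$\pi(f^2\log^{1+\delta}(eV))<\infty$ for some $\delta>0$.*
6. *$|f|$ is dominated by a square integrable nondecreasing function of $V$, and $0<\pi(A_j)\le C\rho^{j-i}\pi(A_i)$ for some $C<\infty$, $\rho<1$ and all $i\le j$.*

Conditions 1–3 are the known ones [8, 10, 19], recovered here for one-step small sets. Conditions 4–6 appear to be new. By Corollary 4.5, one cannot take $\delta=0$ in condition 5. Section 7.1 shows that the iterated logarithm in condition 4 is sharp.

## 6. Polynomially ergodic chains

Let $\varphi(v)=(1-\lambda)v^\alpha$ with $0\le\alpha<1$, and put $c:=1/((1-\lambda)(1-\alpha))$. Then $\Phi(v)\le cv^{1-\alpha}$, so Theorem 3.2 and Proposition 3.5 yield the next result.

**Theorem 6.1.** *For every $P\in\mathcal P$ and $n\ge1$,*
$$
\mathbb E_\pi(\hat\theta_n-\theta)^2\le\frac{48}{n\,\pi(J)}\int_0^1Q_{\bar f}(u)^2\min\Big\{n,\ \frac{1+cK^{1-\alpha}}\beta+c\,Q_V(u/2)^{1-\alpha}\Big\}du .
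$$
*Moreover, $\sigma^2_{\rm as}(P,f)$ is at most $8$ times the integral taken with $n=\infty$.*

The MSE bound is finite for every $\alpha$ and every $f\in L^2(\pi)$. For comparison, Theorem 5.2 of [18], which allows a nonstationary start, requires $\alpha>2/3$ and $|\bar f|\le CV^{3\alpha/2-1}$.

**Corollary 6.2.** *Each of the following conditions implies the CLT for every $P\in\mathcal P$.*

1. *$|f|\le CV^\gamma$ with $\gamma\ge0$, and $\pi(V^{2\gamma+1-\alpha})<\infty$.*
2. *$\pi(|f|^{2+\delta})<\infty$ and $\pi(V^{(1-\alpha)(2+\delta)/\delta})<\infty$ for some $\delta>0$.*
3. *$\pi(\bar f^{\,2}V^{1-\alpha}\log^{1+\delta}(eV))<\infty$ for some $\delta>0$.*

The moment in condition 1 is automatically finite when $\gamma\le\alpha-1/2$, which is the range of [9, 16]. As before, one cannot take $\delta=0$ in condition 3.

## 7. Examples

### 7.1. A Gaussian target

Let $\pi=\mathrm N(0,1)$, $V(x)=1+x^2$ and $\varphi(v)=(1-\lambda)v$, as for the contracting normals of [18, Section 6.3]. By Corollary 5.2, every kernel in $\mathcal P$ satisfies the CLT for every $f\in L^2\log\log L$. An example is $f(x)=e^{x^2/4}/(1+|x|)$, which satisfies neither $f^2\le CV$ nor $f\in L^2\log L$. No smaller order of moment is enough.

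**Proposition 7.1.** *In this setting, let Assumption 4.1 hold. Let $\ell\ge1$ be a Borel function with $\ell(y)=o(\log\log y)$ as $y\to\infty$. Then the CLT fails for some $P\in\mathcal P$ and some $f$ with $\pi(f^2\ell(|f|))<\infty$.*

*Proof.* Bounding the normal density from below gives $\pi(A_j)\ge\exp(-2^{j+1})$. For an integer $r\ge1$ put $u_r:=\exp(-4^r)$ and $y_r:=1/(r\sqrt{u_r})$. Then $\ell(y_r)/r\to0$. Choose an infinite set $R$ of positive integers, each at least twice its predecessor, such that $\sum_{r\in R}\ell(y_r)/r<\infty$.

For $r\in R$ and $r\le j<2r$, take a subset of $A_j$ of measure $u_r$. Let $f=y_r$ on half of it and $f=-y_r$ on the other half. Let $f=0$ elsewhere. Then $\pi(f^2\ell(|f|))=\sum_{r\in R}\ell(y_r)/r<\infty$ and $\pi(f)=0$.

On the disjoint intervals $(u_r/2,u_r)$, $r\in R$, we have $\sum_jQ_j\ge ry_r=u_r^{-1/2}$. Hence (1.2) fails, and Theorem 4.4 applies. ∎

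### 7.2. The Poisson–Gamma model

For the pump failure model, [18, Section 6.2] uses $\beta=0.14$, $\lambda=0.46$ and $K=3.3$, and obtains $\sigma_{\rm as}\le171.6$ when $f$ is a failure rate. With these constants, $\pi(V)\le(K-\lambda)/(1-\lambda)<5.26$ by [18, Proposition 4.5]. Markov's inequality then gives $\log(eQ_V(u/2))\le3.354+\log(1/u)$. By Theorem 5.1 and Cauchy–Schwarz,
$$
\sigma_{\rm as}^2(P,f)\le340\operatorname{Var}_\pi f+21\,\|\bar f\|_{L^4(\pi)}^2\le\big(19\,\|\bar f\|_{L^4(\pi)}\big)^2 .
$$

Let $f$ be the failure rate of the first pump. Its full conditional is a gamma law with shape $6.802$ and rate at least $94.32$. Hence $\|\bar f\|_4\le2\|f\|_4\le0.175$, and $\sigma_{\rm as}\le3.4$. One elementary moment of the target thus improves the bound by a factor of fifty.

### 7.3. Polynomial tails

In the setting of Section 6, let Assumption 4.1 hold. Suppose that $\pi(V>v)\asymp v^{-s}$ with $s>\alpha$, and let $f=V^\gamma$ with $0<2\gamma<s$. Then for $n\ge2$,
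$$
\sup_{P\in\mathcal P}\mathbb E_\pi(\hat\theta_n-\theta)^2\asymp
\begin{cases}
n^{-1},& s-2\gamma>1-\alpha,\\
n^{-1}\log n,& s-2\gamma=1-\alpha,\\
n^{-(s-2\gamma)/(1-\alpha)},& s-2\gamma<1-\alpha .
\end{cases}
$$

By (1.1), it suffices to check that $N_n(\bar f)^2\asymp\sum_j2^{j(2\gamma-s)}\min(n,2^{j(1-\alpha)})$. The upper bound is Proposition 3.5.

For the lower bound, fix $R$ such that $\pi(v<V\le Rv)\asymp v^{-s}$. For large $v$, the indicator of this set is $(t(v),n)$-thin with $t(v):=Cv^{-s}/\min(n,v^{1-\alpha})$. Thus $\kappa_n(\bar f,t(v))$ is at least a constant times $v^{\gamma-s}$. Now integrate over the disjoint intervals $[t(2^j),2^st(2^j))$.

## 8. Preliminary lemmas

The first lemma is a truncated version of the usual drift estimate; compare [18, Lemma 7.3].

**Lemma 8.1.** *For $P\in\mathcal P$, $x\in\mathcal X$, $v\ge1$ and $1\le n\le\infty$,*
$$
\mathbb E_x\sum_{i<T\wedge n}\mathbb I_J(X_i)\le b_n,\qquad
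\mathbb E_x\sum_{i<T\wedge n}\varphi(V(X_i))\,\mathbb I\big(X_i\notin J,\ V(X_i)\le v\big)\le c_n(v).
$$

*Proof.* The first sum is at most $n$, and $\beta\,\mathbb E_x\sum_{i<T}\mathbb I_J(X_i)=\mathbb E_x\sum_{i<T}\Gamma_i\le1$.

For the second, let $U:=V\wedge v$. Since $PU\le(PV)\wedge v$,
$$
PU\le U-\varphi(V)\,\mathbb I_{J^c\cap\{V\le v\}}+(K\wedge v)\,\mathbb I_J .
$$
Sum along the chain up to $T\wedge n$, and use $0\le U\le v$ and the first inequality. The case $n=\infty$ follows by monotone convergence. ∎

**Lemma 8.2.** *Let $Y\ge0$ be integrable with respect to a finite measure $M$, and let $Y^*$ be its decreasing rearrangement. Let $\kappa$ be nondecreasing, and suppose that $\int(Y-r)_+dM\le\kappa(M(Y>r))$ for all $r\ge0$. Then*
$$
\int Y^2dM\le\int_0^\infty\frac{\kappa(t)^2}{t^2}dt,
$$
*and for every $a>0$,*
$$
\int_0^aY^*(t)^2dt\le\int_0^a\frac{\kappa(t)^2}{t^2}dt+a\Big(\int_a^\infty\frac{\kappa(t)}{t^2}dt\Big)^2 .
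$$

*Proof.* Put $F(t):=t^{-1}\int_0^tY^*$. For $r=Y^*(t)$ we have $M(Y>r)\le t$ and $\int(Y-r)_+dM=t(F(t)-Y^*(t))$. Hence $0\le F(t)-Y^*(t)\le\kappa(t)/t$.

The function $F$ is locally absolutely continuous, with $F'=-(F-Y^*)/t$. It follows that
$$
(tF^2)'=(Y^*)^2-(F-Y^*)^2\quad\text{a.e.}
$$
Integrate over $[\epsilon,a]$, discard the term $-\epsilon F(\epsilon)^2$, and let $\epsilon\to0$. This gives
$$
\int_0^a(Y^*)^2dt\le\int_0^a\frac{\kappa(t)^2}{t^2}dt+aF(a)^2 .
$$
The first claim follows because $aF(a)^2\le(\int Y\,dM)^2/a\to0$ as $a\to\infty$. The second follows from $F(a)=\int_a^\infty(F-Y^*)\,dt/t$. ∎

The last lemma builds slow kernels with a prescribed invariant law. Under Assumption 4.1, the function
$$
p:=2\varphi(V)/V
$$
takes values in $(0,1]$ on $J^c$, and $\pi(J^c)\le1/16$.

**Lemma 8.3.** *Let Assumption 4.1 hold and let $1\le b\le1/\beta$. Let $\{J_k,L_k,H_k:k\ge0\}$ be a Borel partition of $\mathcal X$ with $\bigcup_kJ_k=J$ and $\pi(J_k)>0$, and with all $L_k$ empty if $b=1$. Suppose that for all $j$ and $k$:*

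*(a) $\pi(V;J_k)\le d\,\pi(J_k)/6$;*

*(b) $2\pi(p;L_k\cap A_j)\le(1-1/b)\,\pi(J_k)$ and $2\pi(p;H_k\cap A_j)\le\pi(J_k)/b$;*

*(c) $\pi(\varphi(V);L_k)\le K\pi(J_k)/8$.*

*Put $E_k:=J_k\cup L_k\cup H_k$. Then there is $P\in\mathcal P$ such that, for every finite $n$,*
$$
\mathbb E_\pi(\hat\theta_n-\theta)^2\ge\sum_k\frac{\pi(\bar f;E_k)^2}{\pi(E_k)+n\pi(J_k)/b}.
\tag{8.1}
$$
*If $b=1/\beta$, this kernel also satisfies*
$$
\sigma_{\rm as}^2(P,f)\ge\sum_k\frac{\pi(\bar f;E_k)^2}{\pi(J_k)/b}.
\tag{8.2}
$$

*Proof.* **Descents.** Let $B\subseteq J^c$ and $q_j:=\pi(p;B\cap A_j)$, and let $q>0$ satisfy $q\ge2\sup_jq_j$. A *descent through $B$ to $J_k$ at rate $q$* is the following random path.

- Choose a parity by a fair coin. Select each $j$ of that parity independently with probability $2q_j/q$. Only finitely many are selected, since $\sum_jq_j\le1$.
- Visit the selected shells in decreasing order. In shell $j$, draw $x$ from the law $p\,\mathbb I_{B\cap A_j}\pi/q_j$, and stay at $x$ for a geometric number of steps with mean $1/p(x)$.
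- After the last selected shell, or at once if there is none, land at a point drawn from $\pi(\cdot\mid J_k)$.

The path is Markov. From $x\in B\cap A_j$ it stays with probability $1-p(x)$. Otherwise it enters the highest selected shell among $j-2,j-4,\dots$, or lands if there is none. This rule defines a transition from every $x\in B$.

After such a move the mean of $V$ is at most $V(x)/2$. Indeed, $V<2^{j-1}$ in the lower shells, and the mean at landing is at most $d/6$ by (a). The mean of $V$ after one step is therefore at most
$$
(1-p(x))V(x)+p(x)V(x)/2=V(x)-\varphi(V(x)).
\tag{8.3}
$$

Shell $j$ is visited with probability $q_j/q$. Hence the expected occupation measure before landing is $\pi|_B/q$. Likewise, the mean of $V$ at the first state of the descent is at most
$$
\frac{\pi(pV;B)}q+\frac d6=\frac{2\pi(\varphi(V);B)}q+\frac d6 .
\tag{8.4}
$$

**The kernel.** From $x\in J_k$ the chain does one of two things.

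- With probability $1-1/b$, it starts a descent through $L_k$ to $J_k$ at rate $(1-1/b)\pi(J_k)$.
- With probability $1/b$, it chooses $l$ with probability $\pi(J_l)/\pi(J)$ and starts a descent through $H_l$ to $J_l$ at rate $\pi(J_l)/b$.

These rates are admissible by (b). The second option does not depend on $x$. We regard it as the regeneration, so Assumption 2.1 holds with constant $1/b\ge\beta$.

The chain watched on $J$ preserves $\pi|_J$. Under $\pi|_J$, each descent is started with total mass equal to its rate, so the excursions from $J$ have occupation measure $\pi|_{J^c}$. By the cycle formula for invariant measures, $\pi P=\pi$.

The drift inequality on $J^c$ is (8.3). For $x\in J_k$, (8.4), (c) and Assumption 4.1 give
$$
PV(x)\le\frac d6+\frac{2\pi(\varphi(V);L_k)}{\pi(J_k)}+\frac{2\pi(\varphi(V);J^c)}{\pi(J)}\le\frac K3+\frac K4+\frac{2K}{15}<K .
$$
Thus $P\in\mathcal P$.

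**The error.** The chain changes its cell $E_k$ only at regenerations, and $\nu(E_k)=\pi(J_k)/\pi(J)$. If $b=1/\beta$, then (2.1) gives $\mathbb E_\nu[\Xi(\bar f);X_0\in E_k]=m\pi(\bar f;E_k)$. Applying Cauchy–Schwarz on each event $\{X_0\in E_k\}$ proves (8.2).

For (8.1), let $u=\sum_ku_k\mathbb I_{E_k}$ be a finite sum and put $z:=u-\nu(u)$. Then $\nu(z)=0$ and $\pi(z;J)=0$. Let $I_0:=1$, let $I_s$ indicate a regeneration at time $s\ge1$, and set
$$
Z:=\sum_{s<n}I_sz(X_s).
$$
Fix $i<n$. The terms of $Z$ with $s>i$ are orthogonal to $\bar f(X_i)$, because $\nu(z)=0$. Since $z$ is constant along tours,
$$
\sum_{s=0}^iI_sz(X_s)=z(X_i)+\sum_{s=1}^iI_sz(X_{s-1}).
$$
For $1\le s\le i$ we have $\mathbb E_\pi[I_sz(X_{s-1})\bar f(X_i)]=b^{-1}\pi(z;J)\,\nu P^{i-s}(\bar f)=0$. Hence $\mathbb E_\pi[\bar f(X_i)Z]=\pi(\bar fu)$ for each $i<n$.

The terms of $Z$ are uncorrelated, so
$$
\operatorname{Var}Z=\operatorname{Var}_\pi u+\frac{(n-1)\pi(J)}b\operatorname{Var}_\nu u\le\sum_ku_k^2\Big(\pi(E_k)+\frac{n\pi(J_k)}b\Big).
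$$
Since $\hat\theta_n-\theta$ has mean zero, Cauchy–Schwarz gives $\pi(\bar fu)^2\le\mathbb E_\pi(\hat\theta_n-\theta)^2\operatorname{Var}Z$. Optimizing over the $u_k$ proves (8.1). ∎

## 9. Proofs for Sections 3 to 6

*Proof of Corollary 3.4.* Let $R:=\min\{k:T_k>n\}$. In the proof of [18, Theorem 3.1] it is shown that
$$
m\,\mathbb E_\nu R=\mathbb E_\nu T_R\le\tilde n,\qquad \mathbb E_\nu\Big(\sum_{i<T_R}\bar f(X_i)\Big)^2\le\tilde n\,\sigma_{\rm as}^2(P,f).
$$
Let $Y_k$ be the sum of $|\bar f|$ over the $k$th tour. The sum of $\bar f(X_i)$ over $n\le i<T_R$ is at most $Y_R$ in absolute value, and $Y_R^2\le r^2+\sum_{k\le R}(Y_k^2-r^2)_+$ for every $r\ge0$.

Take $M$ and $Y$ as in (3.2), and $r=Y^*(1/\tilde n)$. Wald's identity and Lemma 8.2 give
$$
\mathbb E_\nu Y_R^2\le r^2+\tilde n\int(Y^2-r^2)_+\,dM=\tilde n\int_0^{1/\tilde n}(Y^*)^2dt\le\tilde n\,\varepsilon_n^2 .
$$
The bound for $\xi=\nu$ follows by the triangle inequality.

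For general $\xi$, the first tour contributes at most $C_1/n$. For the rest, condition on $T$ and note that $\tilde n\int_0^{1/\tilde n}(Y^*)^2dt$ is nondecreasing in $n$.

Finally, Cauchy–Schwarz gives $a(\int_a^\delta\kappa\,t^{-2}dt)^2\le\int_a^\delta\kappa^2t^{-2}dt$. Taking $\delta=\infty$ shows that $\varepsilon_n\le N_\infty(\bar f)$. Splitting the integral at an arbitrarily small fixed $\delta$ shows that $\varepsilon_n\to0$. ∎

*Proof of Proposition 3.5.* Let $w$ be $(t,n)$-thin. The function $c_n$ is the distribution function of the measure $(1+b_n)\delta_1+(1+b_n\mathbb I(s<K))\,ds$ on $[1,\infty)$. Since $s\mapsto\mathbb I(s\le v)/\varphi(s)$ is nonincreasing, the third condition of (3.1) gives
$$
\pi(w;J^c\cap\{V\le v\})\le t\big(\Phi(v)+b_n\Phi(K)\big).
$$
Combining this with the other two conditions, we see that $\mu(t):=\kappa_n(1,t)$ satisfies
$$
\mu(t)\le\pi(V>v)+t\,\Psi_n(v)\qquad(v\ge1).
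$$
In particular $\mu(0+)=0$, so the concave function $\mu$ is absolutely continuous. The choice $v=Q_V(\mu(t)/2)$ gives
$$
\mu'(t)\le\mu(t)/t\le2\Psi_n\big(Q_V(\mu(t)/2)\big).
$$
By (2.2), $\kappa_n(g,t)\le\int_0^{\mu(t)}Q_g=\int_0^tQ_g(\mu(s))\mu'(s)\,ds$. Hardy's inequality yields
$$
N_n(g)^2\le4\int_0^\infty Q_g(\mu(s))^2\mu'(s)^2ds .
$$
Bound one factor $\mu'$ as above and substitute $u=\mu(s)$. ∎

*Proof of Theorem 4.2.* We treat all $1\le n\le\infty$ together and write $b:=b_n$. Replacing $f$ by $-f$ if necessary, we may assume that $g:=\max(\bar f,0)$ satisfies $N_n(\bar f)\le2N_n(g)$. Put
$$
\kappa:=\kappa_n(g,\cdot),\qquad t_k:=\frac{4^{-k}}{20b}\quad(k\ge1).
$$

**Step 1: discretization.** By Assumption 4.1, $\pi(\varphi(V);J^c\cap\{V\le v\})\le\min(v,K)$. Hence $w\equiv1$ is $(1/b,n)$-thin, and $\kappa$ is constant beyond $1/b=80t_1$. Thus $\kappa(t)\le\kappa(t_1)\min(t/t_1,80)$ for $t\ge t_1$.

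The range $t\ge t_1$ therefore contributes at most $159\,\kappa(t_1)^2/t_1$ to $N_n(g)^2$. The interval $[t_{k+1},t_k]$ contributes at most $3\kappa(t_k)^2/t_k$. Hence
$$
N_n(g)^2\le162\sum_{k\ge1}\frac{\kappa(t_k)^2}{t_k}.
\tag{9.1}
$$

**Step 2: disjoint sets.** Put $h:=bK$ if $b\ge2$, and $h:=d$ if $b<2$. In both cases $h\ge d$, and $c_n(v)\le3v$ for $v>h$. If $b\ge2$, then also $c_n(v)\le3(b-1)v$ for all $v$, and $c_n(h)\le2bK$.

Choose a $(t_k,n)$-thin function $w_k$ with $\pi(gw_k)\ge0.9\,\kappa(t_k)$. By Lyapunov's convexity theorem, on a space without atoms a function with values in $[0,1]$ can be replaced by an indicator while preserving finitely many integrals. Apply this to $w_k$ and the integrands $1$, $\varphi(V)$, $g$, separately on each of the sets $J$, $A_j\cap\{d<V\le h\}$ and $A_j\cap\{V>h\}$. Then intersect with $\{g>0\}$. We obtain sets $B_k'\subseteq\{\bar f>0\}$ with $\pi(\bar f;B_k')\ge0.9\,\kappa(t_k)$ and
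$$
\begin{aligned}
&\pi(B'_k)\le nt_k, &&\pi(B_k'\cap J)\le bt_k,\\
&\pi(\varphi(V);B_k'\cap J^c\cap A_j)\le t_kc_n(2^{j+1}),\quad&&\pi(\varphi(V);B_k'\cap\{d<V\le h\})\le t_kc_n(h).
\end{aligned}
\tag{9.2}
$$

By the Borel–Cantelli lemma, applied on $J$ and on each $J^c\cap A_j$, almost every point belongs to finitely many $B_k'$. The sets $B_k:=B_k'\setminus\bigcup_{l>k}B_l'$ are disjoint and satisfy (9.2), and $B_k'\subseteq\bigcup_{l\ge k}B_l$ up to a null set. With $e_k:=\pi(\bar f;B_k)\ge0$, this gives
$$
0.9\,\frac{\kappa(t_k)}{\sqrt{t_k}}\le\sum_{l\ge k}2^{-(l-k)}\frac{e_l}{\sqrt{t_l}} .
$$
Take $\ell^2$ norms and use (9.1). We get $N_n(g)^2\le800\sum_ke_k^2/t_k$, and therefore
$$
N_n(\bar f)^2\le3200\sum_{k\ge1}\frac{e_k^2}{t_k}.
\tag{9.3}
$$

**Step 3: two partitions.** Markov's inequality gives $\pi(V\le d/8)\ge1/2$, while $\sum_k24bt_k=2/5$. Since $\pi$ has no atoms, there are disjoint sets
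$$
D_k\subseteq\{V\le d/8\}\setminus\bigcup_lB_l\qquad\text{with}\qquad\pi(D_k)=24bt_k-\pi(B_k\cap J)>0 .
$$
For $k\ge1$, the *first partition* has
$$
J_k:=D_k\cup(B_k\cap J),\qquad L_k:=B_k\cap\{d<V\le h\},\qquad H_k:=B_k\cap\{V>h\}.
$$
The *second partition* has $J_k:=D_k$ and $L_k=H_k=\emptyset$. In both, $J_0$ is the rest of $J$. The rest of $J^c$ is assigned to $L_0$ if $b\ge2$, and to $H_0$ if $b<2$.

We check the hypotheses of Lemma 8.3. For $k=0$ we have $\pi(J_0)\ge15/16-2/5>1/2$. So (a) and (c) follow from Assumption 4.1. For the set that receives the rest of $J^c$, the left side of (b) is at most $1/8$ and the right side is at least $1/4$.

For $k\ge1$ the conditions are immediate in the second partition. In the first, $\pi(J_k)=24bt_k$, and we verify them in turn.

(a) We have $\pi(V;J_k)\le(d/8+d/24)\,\pi(J_k)=d\,\pi(J_k)/6$.

(b) By (9.2), $2\pi(p;B_k\cap J^c\cap A_j)\le2^{2-j}t_kc_n(2^{j+1})$. If $H_k$ meets $A_j$, then $2^{j+1}>h$, and this is at most $24t_k=\pi(J_k)/b$. If $L_k$ is nonempty, then $b\ge2$, and it is at most $24(b-1)t_k=(1-1/b)\pi(J_k)$.

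(c) We have $\pi(\varphi(V);L_k)\le2bKt_k=K\pi(J_k)/12$.

**Step 4: conclusion.** For $k\ge1$ the cells of the two partitions are $B_k\cup D_k$ and $D_k$, and
$$
e_k=\pi(\bar f;B_k\cup D_k)-\pi(\bar f;D_k).
$$
By the triangle inequality in $\ell^2$ and (9.3), at least one of the partitions satisfies
$$
\sum_{k\ge1}\frac{\pi(\bar f;E_k)^2}{t_k}\ge\frac{N_n(\bar f)^2}{12800}.
$$
In both partitions $\pi(J_k)/b\le24t_k$. For finite $n$ we also have $\pi(E_k)\le nt_k+24bt_k\le25nt_k$. The denominators in (8.1) are thus at most $49nt_k$, and those in (8.2) are at most $24t_k$. Since $49\cdot12800<800^2$, both claims follow. ∎

*Proof of Theorem 4.4.* Let $G(t):=\sum_j\tau_jQ_j(\tau_jt)$. Applying (2.2) on each shell gives
$$
\kappa^\circ(t):=\sup\big\{\pi(|\bar f|w):0\le w\le1,\ \pi(w;A_j)\le t\tau_j\text{ for all }j\big\}=\int_0^tG(s)\,ds .
$$
Since $G$ is nonincreasing, Hardy's inequality shows that (4.2) is equivalent to $\int_0^\infty(\kappa^\circ(t)/t)^2dt<\infty$.

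Let $w$ be $(t,\infty)$-thin. Using $\tau_j\ge1/\varphi(1)$, we obtain
$$
\pi(w;A_j)\le\frac t\beta+\frac{t\,c_\infty(2^{j+1})}{\varphi(2^j)}\le Ct\tau_j,\qquad C:=2+\frac{2+\varphi(1)}\beta .
$$
Hence $\kappa_\infty(\bar f,t)\le\kappa^\circ(Ct)$. So (4.2) implies $N_\infty(\bar f)<\infty$, and Theorem 3.2 gives the CLT.

Conversely, let $J=\{V\le d\}$ and suppose that $\pi(w;A_j)\le t\tau_j$ for all $j$. Since $\varphi(V)\le2\varphi(2^j)$ on $A_j$,
$$
\pi(w\varphi(V);V\le v)\le2t\sum_{j:\,2^j\le v}2^j\le4tv,\qquad \pi(w;J)\le t\sum_{j:\,2^j\le d}\tau_j .
$$
Hence $\kappa^\circ(t)\le\kappa_\infty(\bar f,C't)$ for some constant $C'$. If (4.2) fails, then $N_\infty(\bar f)=\infty$. Theorem 4.2(i) then provides a kernel with $\sigma_{\rm as}(P,f)=\infty$, and the CLT fails for this kernel. ∎

*Proof of Corollary 4.5.* The integral converges if and only if $S:=\sum_j1/\ell(2^j)$ is finite.

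(i) By Cauchy–Schwarz,
$$
\int_0^\infty G^2dt\le S\sum_j\ell(2^j)\,\tau_j\,\pi(\bar f^{\,2};A_j).
$$
The last sum is at most the moment in (4.3), so Theorem 4.4 applies.

(ii) Put $\ell_j:=\ell(2^{j+1})$. Choose disjoint finite sets $F_k$, $k\ge1$, of indices $j$ with $\pi(A_j)>0$, such that $s_k:=\sum_{j\in F_k}1/\ell_j\ge4^k$. Choose $u_k>0$ with $u_k\tau_j\le\pi(A_j)$ for all $j\in F_k$. Define $y_k>0$ by $u_ky_k^2s_k=2^{-k}$.

For $j\in F_k$, let $f=\pm y_k/(\tau_j\ell_j)$ on the two halves of a subset of $A_j$ of measure $u_k\tau_j$. Let $f=0$ elsewhere. Since $V/\varphi(V)\le2\tau_j$ on $A_j$,
$$
\pi\Big(f^2\frac{V}{\varphi(V)}\ell(V)\Big)\le2\sum_ku_ky_k^2s_k<\infty .
$$
Thus $f$ is integrable, has mean zero, and satisfies (4.3). On the other hand, $\int G^2dt\ge u_k(y_ks_k)^2\ge2^k$ for every $k$, so (4.2) fails. ∎

*Proof of Corollary 5.2.* In each case we show that $N_\infty(\bar f)<\infty$. Recall that $\pi(V)<\infty$, and that (1.2) implies finiteness of the norm by the proof of Theorem 4.4. Case 1 is immediate from Proposition 3.5. Case 5 follows from the proof of Corollary 4.5(i).

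In cases 2 and 4, let $\ell(y)=\log(e+y)$ and $\ell(y)=\log\log(e^e+y)$, respectively. Markov's inequality gives $\log(eQ_V(u/2))\le C\ell(1/u)$. Separating the cases $Q_{\bar f}(u)\le u^{-1/4}$ and $Q_{\bar f}(u)>u^{-1/4}$, we get
$$
Q_{\bar f}(u)^2\ell(1/u)\le u^{-1/2}\ell(1/u)+Q_{\bar f}(u)^2\,\ell\big(Q_{\bar f}(u)^4\big).
$$
Both terms are integrable, so Proposition 3.5 applies.

In case 3, $Q_j(u)\le C2^{j/2}\mathbb I(u<\pi(A_j))$. Any set $F$ of indices satisfies $(\sum_{j\in F}2^{j/2})^2\le12\sum_{j\in F}2^j$. Hence the integral in (1.2) is at most $12C^2\pi(V)$.

In case 6, let $g\ge|\bar f|$ be a square integrable nondecreasing function of $V$, and put $g_j:=\pi(g^2;A_j)^{1/2}$. We always have $\int Q_iQ_j\le g_ig_j$. For $j\ge i+2$, monotonicity gives the better estimate
$$
\int Q_iQ_j\le\Big(\sup_{A_i}g\Big)\pi(g;A_j)\le g_{i+1}\,g_j\Big(\frac{\pi(A_j)}{\pi(A_{i+1})}\Big)^{1/2}\le C^{1/2}\rho^{(j-i-1)/2}g_{i+1}\,g_j .
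$$
Since $\sum_jg_j^2<\infty$, summing over $i$ and $j$ proves (1.2). ∎

*Proof of Corollary 6.2.* In case 1, insert $Q_{\bar f}(u)\le C'Q_V(u/2)^\gamma$ in Theorem 6.1 with $n=\infty$. In case 2, apply Hölder's inequality to the same integral. Case 3 is Corollary 4.5(i). ∎

## References

[1] Bednorz, W., Łatuszyński, K. and Latała, R. (2008). A regeneration proof of the central limit theorem for uniformly ergodic Markov chains. *Electron. Commun. Probab.* **13** 85–98.

[2] Bennett, C. and Sharpley, R. (1988). *Interpolation of Operators.* Academic Press.

[3] Bradley, R.C. (1983). Information regularity and the central limit question. *Rocky Mountain J. Math.* **13** 77–97.

[4] Bradley, R.C. (1997). On quantiles and the central limit question for strongly mixing sequences. *J. Theoret. Probab.* **10** 507–555.

[5] Brešar, M., Mijatović, A. and Roberts, G.O. (2025). Ergodic central limit theorem for subgeometric Markov chains. arXiv:2512.18255.

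[6] Brown, A., Halmos, P.R. and Shields, A.L. (1965). Cesàro operators. *Acta Sci. Math. (Szeged)* **26** 125–137.

[7] Brown, A., Rosenthal, J.S. and Zhou, Q. (2026). Markov chain CLTs: resolving open problems. arXiv:2609.07819.

[8] Cogburn, R. (1972). The central limit theorem for Markov processes. *Proc. Sixth Berkeley Symp. Math. Statist. Probab.* **2** 485–512.

[9] Douc, R., Guillin, A. and Moulines, E. (2008). Bounds on regeneration times and limit theorems for subgeometric Markov chains. *Ann. Inst. H. Poincaré Probab. Statist.* **44** 239–257.

[10] Doukhan, P., Massart, P. and Rio, E. (1994). The functional central limit theorem for strongly mixing processes. *Ann. Inst. H. Poincaré Probab. Statist.* **30** 63–82.

[11] Garsia, A.M. (1973). *Martingale Inequalities: Seminar Notes on Recent Progress.* Benjamin.

[12] Glynn, P.W. and Infanger, A. (2022). Solving Poisson's equation: existence, uniqueness, martingale structure, and CLT. arXiv:2202.10404.

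[13] Glynn, P.W. and Whitt, W. (2002). Necessary conditions in limit theorems for cumulative processes. *Stochastic Process. Appl.* **98** 199–209.

[14] Häggström, O. (2005). On the central limit theorem for geometrically ergodic Markov chains. *Probab. Theory Related Fields* **132** 74–82.

[15] Hofstadler, J. (2024). Optimal convergence rates of MCMC integration for functions with unbounded second moment. arXiv:2403.16920.

[16] Jarner, S.F. and Roberts, G.O. (2002). Polynomial convergence rates of Markov chains. *Ann. Appl. Probab.* **12** 224–247.

[17] Jones, G.L. (2004). On the Markov chain central limit theorem. *Probab. Surv.* **1** 299–320.

[18] Łatuszyński, K., Miasojedow, B. and Niemiro, W. (2013). Nonasymptotic bounds on the estimation error of MCMC algorithms. *Bernoulli* **19** 2033–2066.

[19] Meyn, S.P. and Tweedie, R.L. (1993). *Markov Chains and Stochastic Stability.* Springer.

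[20] Nummelin, E. (1978). A splitting technique for Harris recurrent Markov chains. *Z. Wahrsch. Verw. Gebiete* **43** 309–318.

[21] Rio, E. (1993). Covariance inequalities for strongly mixing processes. *Ann. Inst. H. Poincaré Probab. Statist.* **29** 587–597.

[22] Roberts, G.O. and Rosenthal, J.S. (1997). Geometric ergodicity and hybrid Markov chains. *Electron. Commun. Probab.* **2** 13–25.

[23] Rudolf, D. (2012). Explicit error bounds for Markov chain Monte Carlo. *Dissertationes Math.* **485** 1–93.
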